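# One Worker per Verified Prompt: The Price of Truthful Reweighting in Online Preference Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform that fine-tunes a large language model (LLM) can average its workers' preference reports and reweight the workers once the ground truth arrives. However, a worker's influence is his weight relative to those who cover the same prompts, and he may misreport to raise it. We determine the cost of preventing this with $N$ workers, $T$ time slots and $m$ prompts per slot. We first prove that every truthful weight update, however randomized and adaptive, acts on each prompt as a lottery that reads only one worker's report. We then prove that the minimax regret of truthful weight updates is $\Theta(\sqrt{NT/m})$ for $T\ge\max\{N,m\}$, whereas honest workers permit regret $2\ln N$. With one prompt per slot, collecting all $N$ reports is therefore no better in order than collecting one. When all workers cover all prompts, we obtain the tight rate $\Theta(\sqrt{NT\ln N/m})$ for mechanisms that accumulate one score per worker and are truthful from any initial scores. This proves, for that class, a lower bound conjectured by Komiyama, Mehta and Mortazavi.

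## I. Introduction

Mobile crowdsourcing offers a steady supply of preference labels for LLM fine-tuning. Drivers can judge two descriptions of a route, and handsets can judge two readings of a channel. Since workers differ in accuracy, the platform keeps a weight for each of them and revises it after verifying their answers.

Hao and Duan [1] study this pipeline with selfish workers. Their multiplicative update has regret $O(\sqrt{T\ln N})$ and is designed for workers who value their *unnormalized* weights. Yet the training label depends only on weight ratios. The difference matters even more under heterogeneous coverage, which [1] leaves for future work. A mobile worker competes with whoever is near him in the next slot, and the platform must set the weights before it knows who that is. This raises our first question.

- *Q1. Which weight updates are truthful when workers value their actual influence?*

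Even with equal coverage, the known solutions either exploit the exact normalization of the next slot [3] or award points by lottery [4], [6]. The lottery of Komiyama, Mehta and Mortazavi [6] discards all but one report on each prompt and has regret $O(\sqrt{NT}\log T)$. They conjecture that order $\sqrt{NT}$ is necessary, but give no lower bound. Our second question follows.

- *Q2. What is the smallest regret of truthful reweighting, and does it help to hear from every worker?*

The difficulty is that each worker's incentive constraint concerns only his own expected influence. An update can nevertheless correlate all $N$ weights and hide arbitrary information in their digits. We show that the individual constraints together control the entire joint law of the weights.

Our main results are as follows.

- *Structure of truthful updates.* On each prompt, a truthful update is a mixture of rules that each depend on a single report (Theorem 1). We assume no smoothness or symmetry.

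- *Tight minimax regret.* Every truthful weight-update mechanism has regret $\Omega(\sqrt{NT/m})$ (Theorem 2), and an adaptive auditing mechanism attains this order under arbitrary coverage (Theorem 3). In this regime, time-average regret $\varepsilon$ takes $\Theta(N/\varepsilon^2)$ verified prompts.

- *Extension to even coverage.* For score-based mechanisms the tight rate is $\Theta(\sqrt{NT\ln N/m})$ (Theorem 4 and Proposition 2). The lower bound needs only risk-neutral workers who look one slot ahead. The upper bound allows any nondecreasing utility of the whole influence trajectory.

- *Extension to fixed rival reports.* For one prompt per slot and the regret criterion of [3], [6], both lower bounds persist when workers regard the other reports as fixed (Theorem 5).

The lower bounds concern platforms whose lasting record of past feedback is their weights or scores, as in [1]–[3]. We make no claim about general mechanisms that retain raw reports indefinitely, so the conjecture of [6] is not proved in full generality.

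Section II reviews related work, Section III gives the model, and Section IV examines benchmarks. Sections V and VI prove the matching bounds. Section VII gives the extensions, and Section VIII concludes.

## II. Related Work

Three lines of work are closest to ours.

*Online learning from selfish experts.* Roughgarden and Schrijvers [2] study incentives tied to unnormalized weights. Freeman et al. [3] turn to normalized weights and obtain regret $2\sqrt{T\ln N}$ for myopic experts. Witkowski et al. [4] introduce event lotteries and the belief model used here. Frongillo et al. [5] show that these lotteries need order $N\ln N$ events to select a good forecaster. That is the closest earlier lower bound that we know. It starts from the lottery form, which we instead derive from truthfulness. Komiyama et al. [6] give the first no-regret analysis of such lotteries. Under bandit feedback, square-root regret is known with myopic incentives [7] and with monotonicity in bids [8].

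*Characterizations of truthful mechanisms.* Lambert et al. [9] characterize wagering mechanisms under additional axioms, including smoothness and anonymity. Theorem 1 is closer in form to Gibbard's decomposition of strategyproof voting lotteries [10], although its proof is different. Binary lotteries are a classical way to neutralize risk attitudes; see [11].

*Learning with partial coverage or information.* Our aggregation rule and regret follow the specialist and time-selection models [12], [13]. Our optimal mechanism uses the potential of Audibert and Bubeck [15]. Related methods appear for sleeping bandits [16] and limited advice [17]. Hiding one good worker among many is standard in information-constrained learning [18], [19]. In those papers the information constraint is assumed, whereas here it follows from incentives.

## III. System Model and Problem Formulation

### A. System Model

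There are $N\ge2$ workers and $T$ slots, each with $m$ prompts. In slot $t$ the platform holds strictly positive weights $w^t$, normalized to sum to one. We keep the three stages of [1] and add coverage.

*1) Stage I. Worker Feedback.* An exogenous coverage vector $c^t\in[0,1]^N\setminus\{0\}$ is revealed. It may reflect proximity or signal strength, and $c_i^t=0$ means that worker $i$ is absent. For prompt $j$, worker $i$ has a private preference $b_{ij}^t\in[0,1]$, his probability that the first response is correct. He reports $r_{ij}^t\in[0,1]$.

*2) Stage II. Feedback Aggregation.* Worker $i$'s influence and the fine-tuning label are
$$
\theta_i^t=\frac{c_i^tw_i^t}{\sum_kc_k^tw_k^t},\qquad \hat p_j^t=\sum_i\theta_i^tr_{ij}^t. \tag{1}
$$

*3) Stage III. Reweighting.* The platform verifies the outcomes $y_j^t\in\{0,1\}$ and chooses $w^{t+1}$, before seeing $c^{t+1}$.

**Definition 1 (Weight-Update Mechanism).** A weight-update mechanism draws $w^{t+1}$ from a law that is any measurable function of the history $(w^1,c^1,\dots,w^t,c^t)$ and the reports and outcomes of slot $t$.

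An *instance* is a fixed sequence of coverage vectors, preferences and outcomes. Under truthful reporting, put
$$
\ell_i^t=\frac1m\sum_j(b_{ij}^t-y_j^t)^2,\qquad L^t=\frac1m\sum_j(\hat p_j^t-y_j^t)^2,\qquad \bar\ell^t=\sum_i\theta_i^t\ell_i^t .
$$
The regret compares the platform with each worker on that worker's coverage:
$$
R(T)=\max_i\ \mathbb E\sum_{t=1}^Tc_i^t(L^t-\ell_i^t).
$$
Under *even coverage*, $c^t\equiv\mathbf 1$, this is the regret of [1]. The *selection regret* $\bar R(T)$ uses $\bar\ell^t$ in place of $L^t$, as when one worker is drawn from $\theta^t$. Convexity gives $R(T)\le\bar R(T)$.

### B. Dynamic Bayesian Game Formulation

Following [4], [6], a *belief* of worker $i$ assigns to each prompt a joint law of its outcome and the other workers' reports. Different prompts are independent, and $b_{ij}^t$ is the resulting probability of $y_j^t=1$. A worker may thus believe that his rivals know something about the outcome. Workers report simultaneously, and the platform commits to its mechanism in advance.

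**Definition 2 (Truthfulness).** A mechanism is *truthful* if reporting $b_i^t$ maximizes $\mathbb E[\theta_i^{t+1}]$ for every slot $t<T$, history, worker $i$, belief and coverage $c^{t+1}$. It is *long-term truthful* if truthful reporting from slot $t$ onward maximizes $\mathbb E\sum_{\tau>t}\theta_i^\tau$ for every future coverage sequence.

Long-term truthfulness implies truthfulness, because a worker may be absent after slot $t+1$. Our lower bounds therefore apply to both notions.

## IV. Benchmark Schemes

### A. Benchmark 1: Specialist Scheme for Honest Workers

For $0\le\gamma\le1/2$, the map $r\mapsto e^{-\gamma(r-y)^2}$ is concave on $[0,1]$. Hölder's inequality over the prompts then gives
$$
\sum_k\theta_k^te^{-\gamma\ell_k^t}\le e^{-\gamma L^t}. \tag{2}
$$
The specialist scheme multiplies $w_i^t$ by $1-c_i^t+c_i^te^{-\ell_i^t/2}/\sum_k\theta_k^te^{-\ell_k^t/2}$. Its guarantee is standard [12], [14].

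**Lemma 1.** *With honest workers and uniform initial weights, Benchmark 1 has $R(T)\le2\ln N$.*

*Proof.* The update preserves the total weight. By concavity of the logarithm and (2), $\ln w_i$ changes by at least $c_i^t(L^t-\ell_i^t)/2$ in slot $t$. It starts at $-\ln N$ and never exceeds zero. $\square$

### B. Benchmark 2: Linear Update Schemes

The rule of [1] multiplies $w_i$ by $1-\alpha\ell_i$, and that of [3] multiplies it by $1-\alpha(\ell_i-\bar\ell)$. Both compute the losses from the reports.

**Lemma 2.** *For $m=1$, neither these rules nor Benchmark 1 satisfy Definition 2.*

*Proof.* If a mixture is a point mass, every component of positive probability equals that point mass. By Theorem 1 below, a deterministic truthful update therefore depends on at most one report, for a given outcome and a finite grid of interior reports. Each of the three rules depends on at least two. $\square$

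This is consistent with [1], which uses a different utility, and with [3], where the next coverage is known to be even.

## V. Structure and Regret Limit of Truthful Mechanisms

### A. One Worker per Verified Prompt

Call a law of the reports and outcome of one prompt *calibrated* if $\Pr(y=1\mid r_i)=r_i$ for every $i$. Truthful workers with a common prior generate such laws.

Fix a slot $t<T$ with all workers present, a history and a prompt. Draw the other $m-1$ prompts, if any, independently from arbitrary calibrated laws. Let $K(\cdot\mid r,y)$ be the law of $w^{t+1}$ when the fixed prompt has reports $r\in[0,1]^N$ and outcome $y$.

**Theorem 1.** *Suppose the mechanism is truthful. For each $y\in\{0,1\}$ and each finite $\mathcal G\subset[0,1]\setminus\{1-y\}$, there are a probability vector $q$ and probability kernels $K_1,\dots,K_N$ such that*
$$
K(\cdot\mid r,y)=\sum_{i=1}^Nq_iK_i(\cdot\mid r_i)\qquad\text{for all }r\in\mathcal G^N. \tag{3}
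$$

The update can thus be simulated by picking a worker without looking at this prompt's reports, and then reading only his report. We first show that one worker's expected influence determines the whole law of the weights.

**Lemma 3.** *Fix $i$ and a finite signed measure $\nu$ on the open simplex. If $\int\frac{c_iw_i}{\sum_kc_kw_k}\,d\nu(w)=0$ for all $c$ in a nonempty open subset of $(0,1)^N$, then $\nu=0$.*

*Proof.* Use the coordinates $v=(w_k/w_i)_{k\ne i}$. The function $H(a)=\int(1+\langle a,v\rangle)^{-1}d\nu$ is holomorphic where all $\operatorname{Re}a_k>0$. It vanishes on an open real set, and hence everywhere there. Put $\Lambda(a)=\int e^{-\langle a,v\rangle}d\nu$. For positive $a$ and $s$,
$$
0=\frac{H(a/s)}{s}=\int_0^\infty e^{-su}\Lambda(ua)\,du .
$$
Uniqueness of Laplace transforms gives first $\Lambda=0$ and then $\nu=0$. $\square$

*Proof of Theorem 1.* **Step 1: a fact about scoring rules.** Call a pair of bounded functions $(S_1,S_0)$ *proper* if, for every $b\in[0,1]$, the expression $bS_1(r)+(1-b)S_0(r)$ is maximized at $r=b$. The maximum $G(b)$ is convex and Lipschitz, and
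$$
G'=S_1-S_0\quad\text{almost everywhere}. \tag{4}
$$
Suppose $(\tilde S_1,S_0)$ is also proper, with maximum $\tilde G$. Then $\Gamma=G-\tilde G$ equals $b(S_1-\tilde S_1)$, so (4) gives $\Gamma'=\Gamma/b$ almost everywhere. Hence $S_1-\tilde S_1=\Gamma/b$ is constant on $(0,1]$. Symmetrically, $S_1$ determines $S_0$ up to a constant on $[0,1)$.

**Step 2: additivity.** Fix a worker $i$ and the next coverage $c$. Let $\Phi(r_i,a,y)$ be the mean of $\theta_i^{t+1}$ under $K(\cdot\mid(r_i,a),y)$, where $a$ lists the rivals' reports. Consider the belief that $(r_{-i},y)$ equals $(a,1)$ with probability $b$ and $(a',0)$ otherwise.

Conditional on worker $i$'s reports on the other prompts, calibration makes those reports his true preferences. We may therefore apply Definition 2 to a deviation on the fixed prompt alone, and then average over those reports. This shows that
$$
\big(\Phi(\cdot,a,1),\ \Phi(\cdot,a',0)\big)\quad\text{is proper for all }a,a' .
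$$
By Step 1, for $u,u'\ne1-y$ the difference $\Phi(u,a,y)-\Phi(u',a,y)$ does not depend on $a$. This holds for every $c$. By Lemma 3, the signed measure
$$
K(\cdot\mid(u,a),y)-K(\cdot\mid(u',a),y)
$$
does not depend on $a$ either. Changing the reports one at a time now expresses $K$ as a fixed measure plus $N$ signed measures, each depending on one report.

**Step 3: positivity.** On $\mathcal G^N$, take densities with respect to a common dominating measure and write them as $k_0(w)+\sum_ik_i(w\mid r_i)$. Move $\min_{r_i\in\mathcal G}k_i(w\mid r_i)$ into $k_0(w)$ for each $i$. Then $k_i\ge0$. Also $k_0\ge0$, since it is now the minimum of the total density over $\mathcal G^N$.

Absorb $k_0$ into $k_1$. The total mass is always one, so the mass $q_i$ of $k_i(\cdot\mid r_i)$ does not depend on $r_i$. Normalizing gives (3). $\square$

The proof needs truthfulness only for next coverage vectors in $(1-\epsilon,1)^N$, with $\epsilon>0$ arbitrarily small.

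### B. Regret Lower Bound

**Theorem 2.** *Let $T\ge N$. Every truthful weight-update mechanism has an instance with even coverage on which*
$$
R(T)\ge2^{-12}\sqrt{NT/m}.
$$

In the hard instances, outcomes are independent fair coins. On each prompt a worker is either *informed*, with preference equal to the outcome, or *uninformed*, with preference $1/2$. Let $s_j\in\{0,1\}^N$ indicate who is informed on prompt $j$.

Fix a history, and let $\mathcal K(s_1,\dots,s_m)$ be the law of the next weights, averaged over the outcomes. Every prompt is calibrated. Theorem 1 with $\mathcal G=\{1/2,y\}$ therefore shows that $\mathcal K$ is affine in each $s_j$ separately.

Extend $\mathcal K$ to complex vectors, affinely in each argument, and put $F(v)=\mathcal K(v,\dots,v)$. If the $s_j$ are independent with mean $v$, the next weights have law $F(v)$. This is so *whatever the correlation among the workers*.

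For $m>1$ we cannot assume that the update reads the prompts one after another. The next lemma uses only separate affinity and positivity.

**Lemma 4.** *Let $F_0=F(\frac12\mathbf 1)$ and $F_J=F(\frac12\mathbf 1+he_J)$. If $32mh^2\le1$, then*
$$
\sum_{J=1}^N\chi^2(F_J\,\|\,F_0)\le64mh^2 .
$$

*Proof.* The law $F_0$ is the uniform mixture of all $\mathcal K(s_1,\dots,s_m)$, so it dominates each of them. For $u\in\mathbb C^N$, expand the density of $F(\frac12\mathbf 1+u)$ with respect to $F_0$ as a polynomial $f_u=\sum_na_nu^n$ over multi-indices $n$. Here $a_0=1$. All norms below are in $L^2(F_0)$.

Let $\rho=\sqrt2h$, and fix $u$ with every $|u_k|=1$. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from the fourth roots of unity, and set
$$
v_j=\tfrac12\mathbf 1+\tfrac12\operatorname{Re}(\bar\xi_ju)\in[0,1]^N,\qquad M=\prod_{j=1}^m(1+4\rho\xi_j).
$$
Since each $v_j$ lies in the cube, $\mathcal K(v_1,\dots,v_m)$ is a probability measure. Draw $W$ from it. As $\mathbb Ev_j=\frac12\mathbf 1$, the marginal law of $W$ is $F_0$. Moreover,
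$$
\mathbb E[1+4\rho\xi_j]=1,\qquad \mathbb E[(1+4\rho\xi_j)v_j]=\tfrac12\mathbf 1+\rho u .
$$
Separate affinity therefore gives $f_{\rho u}(W)=\mathbb E[M\mid W]$, and so
$$
\|f_{\rho u}\|^2\le\mathbb E|M|^2=(1+32h^2)^m .
$$
Average over independent uniform phases $u_k$. Distinct monomials are orthogonal, so
$$
\sum_{n\ne0}\|a_n\|^2(2h^2)^{|n|}\le(1+32h^2)^m-1\le64mh^2 .
$$
Finally, Cauchy–Schwarz with $\sum_{d\ge1}2^{-d}=1$ gives
$$
\chi^2(F_J\|F_0)=\Big\|\sum_{d\ge1}a_{de_J}h^d\Big\|^2\le\sum_{d\ge1}\|a_{de_J}\|^2(2h^2)^d .
$$
Summing over $J$ proves the lemma. $\square$

**Lemma 5.** *Let $P_0,\dots,P_N$ be laws of the weight trajectory whose one-slot kernels satisfy $\sum_J\chi^2(F_J\|F_0)\le\beta$ after every history. If $\beta T\le N/64$, then for every $t\le T$,*
$$
\frac1N\sum_{J=1}^NP_J(\theta_J^t\le1/2)\ge\frac14 . \tag{5}
$$

Appendix A gives the proof.

*Proof of Theorem 2.* Put $h=\frac1{64}\sqrt{N/(mT)}$ and choose a worker $J$ uniformly. Independently on each prompt:

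- everyone is informed, with probability $1/2$;
- only $J$ is informed, with probability $h$;
- nobody is informed otherwise.

The mean of $s_j$ is $\frac12\mathbf 1+he_J$, so the weights evolve by the kernels $F_J$. Lemmas 4 and 5 give (5).

The platform's label equals worker $J$'s report unless only $J$ is informed. In that case its excess loss is $(1-\theta_J^t)^2/4$. The expected regret against $J$ is therefore
$$
\frac h4\sum_t\mathbb E(1-\theta_J^t)^2\ge\frac{hT}{64}=2^{-12}\sqrt{NT/m}.
$$
Some realization of the instance attains at least this value. $\square$

With honest workers, the platform would identify $J$ the first time he alone is informed. A truthful update cannot react to that coincidence of reports.

Buffering does not remove the obstacle. Reweighting once every $d\le T/N$ slots, with $d$ dividing $T$, amounts to $T/d$ slots of $dm$ prompts. The resulting bound on total regret is unchanged.

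## VI. Truthful Adaptive Auditing Mechanism Design and Analysis

Theorem 1 suggests scoring one worker per prompt. To match Theorem 2, we direct these audits toward influential workers. We omit the slot index where it is clear.

**Definition 3 (Adaptive Auditing Mechanism).** Fix $0<\eta\le1/10$ and start from uniform weights. In each slot, let $x$ be the unique positive vector with $w_k\propto x_k^{-3}$ and $\sum_kx_k^{-2}=1$. Independently for each prompt, draw
$$
I_j\sim\theta,\qquad z_j\sim\mathrm{Bernoulli}\big((r_{I_jj}-y_j)^2\big).
$$
Put $\bar z=\frac1m\sum_jz_j$ and $\hat\ell_k=\frac1{m\theta_k}\sum_jz_j\mathbf 1\{I_j=k\}$, with $\hat\ell_k=0$ for absent workers. Set
$$
x_k'=x_k+c_k(\eta\hat\ell_k-\mu),\qquad w_k^{t+1}\propto(x_k')^{-3}, \tag{6}
$$
where $\mu\in[0,\eta\bar z]$ is chosen so that $\sum_k(x_k')^{-2}=1$.

The number $\mu$ exists and is unique. Since $x_k\ge1$, the sum is continuous and strictly increasing in $\mu\in[0,\eta]$. It is at most one at $\mu=0$. At $\mu=\eta\bar z$ we have $\sum_kx_k^{-3}(x_k'-x_k)=0$, so convexity makes it at least one.

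**Proposition 1.** *The mechanism in Definition 3 is truthful.*

*Proof.* Raising $\hat\ell_i$ raises $\mu$. This weakly lowers every $x_k'$ with $k\ne i$, and hence weakly raises $x_i'$. For any next coverage, $\theta_i^{t+1}$ is therefore nonincreasing in each $z_j$ with $I_j=i$.

Condition on all the $I_j$. Under worker $i$'s belief the $z_j$ are independent, and his reports affect only those with $I_j=i$. For these,
$$
\Pr(z_j=1)=(r_{ij}-b_{ij})^2+b_{ij}(1-b_{ij}), \tag{7}
$$
and truthful reporting minimizes all these probabilities at once. $\square$

**Theorem 3.** *Let $T\ge m$ and $\eta=\frac1{40}\sqrt{m/T}$. On every instance, with arbitrary coverage, the mechanism in Definition 3 has $R(T)\le41\sqrt{NT/m}$. Hence, for $T\ge\max\{N,m\}$, the minimax regret of truthful weight-update mechanisms is $\Theta(\sqrt{NT/m})$.*

*Proof.* Put $\delta=\eta\bar z-\mu\in[0,\eta]$ and $V=\sum_k\theta_k(\hat\ell_k-\bar z)^2/x_k$.

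For $u\ge-1/4$ we have $(1+u)^{-2}\le1-2u+5u^2$. Apply this to $u_k=(x_k'-x_k)/x_k$, multiply by $x_k^{-2}$ and sum over $k$. After division by $\sum_kc_kx_k^{-3}$, we obtain
$$
2\delta\le5\sum_k\frac{\theta_k}{x_k}\big(\eta(\hat\ell_k-\bar z)+\delta\big)^2\le10\eta^2V+10\delta^2 .
$$
Since $\delta\le1/10$, it follows that
$$
\mu\ge\eta\bar z-10\eta^2V. \tag{8}
$$

Condition on the past. For a present worker, $\hat\ell_k-\bar z$ has mean $\ell_k-\bar\ell$. It is an average of $m$ independent terms, each with second moment at most $1/\theta_k$. As $\sum_k1/x_k\le\sqrt N$,
$$
\mathbb EV\le\sum_k\theta_k(\ell_k-\bar\ell)^2+\frac{\sqrt N}m .
$$
The squared loss is $2$-Lipschitz, so
$$
\sum_k\theta_k(\ell_k-\bar\ell)^2\le\sum_k\theta_k(\ell_k-L)^2\le\frac4m\sum_{j,k}\theta_k(b_{kj}-\hat p_j)^2=4(\bar\ell-L).
$$
Using $\mathbb E\bar z=\bar\ell$ and $\eta\le1/40$ in (8), we get $\mathbb E\mu\ge\eta L-10\eta^2\sqrt N/m$.

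For every worker $i$, summing (6) gives
$$
0<x_i^{T+1}=\sqrt N+\sum_tc_i^t(\eta\hat\ell_i^t-\mu^t).
$$
Taking expectations yields
$$
R(T)\le\frac{\sqrt N}\eta+\frac{10\eta T\sqrt N}m\le41\sqrt{NT/m}.
$$
Theorem 2 supplies the lower bound. $\square$

Hao and Duan also consider *limited feedback*, in which only one worker $I\sim\theta^t$ is queried per slot.

**Corollary 1.** *Under limited feedback and arbitrary coverage, a truthful mechanism has $\bar R(T)\le11\sqrt{NT}$.*

*Proof.* Draw one penalty $z$ whose mean is worker $I$'s average reported loss, and apply (6) as if $m=1$. The proof of Proposition 1 still applies. The second-moment bound now gives $\mathbb EV\le\sqrt N$ directly. By (8), $\bar R(T)\le\sqrt N/\eta+10\eta T\sqrt N$. Take $\eta=1/(10\sqrt T)$. $\square$

For $m=1$ and $T\ge N$, the other $N-1$ reports thus improve the minimax regret by at most a constant factor.

## VII. Extension to Even Coverage and Fixed Rival Reports

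### A. Score-Based Mechanisms under Even Coverage

Now let coverage be even, and known to be even. The rule of [3] then escapes Theorem 2 by making its multipliers depend on the current weights. Mechanisms that accumulate scores have no such escape.

**Definition 4 (Score-Based Mechanism).** A score-based mechanism keeps $S^{t+1}=S^t+X^t\in\mathbb R^N$. The increment $X^t$ is uniformly bounded, and its law depends only on $t$ and on the reports and outcomes of slot $t$. The influence is $\theta^t=\Theta^t(S^t)$, where $\Theta^t$ is any measurable map into the simplex such that:

1. adding a constant to all scores leaves $\Theta^t$ unchanged;
2. $\Theta_i^t(S)\to1$ as $S_i-\max_{k\ne i}S_k\to\infty$.

The mechanism is *truthful* if reporting $b_i^t$ maximizes $\mathbb E\theta_i^{t+1}$ for every slot, worker, belief and current score vector in $\mathbb R^N$.

The last quantifier allows arbitrary initial reputations. The class of score-based mechanisms contains the full-feedback rule of [1], Hedge, perturbed-leader rules, regularized-leader rules with bounded regularizers, and the point lotteries of [4].

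If earlier increments are hidden or redrawn, as in [6], average $\Theta^t$ over them. Properties 1 and 2 survive, so the proof below then needs only truthfulness for every initial score vector.

**Theorem 4.** *Let $N\ge4$ and $T\ge N\ln N$. Every truthful score-based mechanism has an instance on which*
$$
R(T)\ge2^{-10}\sqrt{NT\ln N/m}.
$$

Appendix B gives the proof. For a matching mechanism, we combine the one-candidate lottery of [4], [6] with exponential weights.

**Definition 5 (Uniform Auditing Mechanism).** Start from uniform weights. For each prompt, draw $I_j$ uniformly from $[N]$ and draw $z_j$ as in Definition 3, with $z_j=0$ if $I_j$ is absent. Multiply $w_{I_j}$ by $e^{-\alpha z_j}$. Normalize at the end of the slot.

**Proposition 2.** *Under this mechanism and any coverage sequence, truthful reporting maximizes the expectation of every bounded nondecreasing function of $(\theta_i^t)_t$, even against adaptive misreporting. Under even coverage, with $T\ge m$ and $\alpha=\frac12\sqrt{N\ln N/(mT)}$, it has*
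$$
R(T)\le3\sqrt{NT\ln N/m}.
$$
*For $m=1$, the same bound holds for $\bar R(T)$.*

Appendix C gives the proof. Together with Theorem 2, this also determines the optimal even-coverage regret of long-term truthful weight updates, up to a factor $O(\sqrt{\ln N})$.

### B. Workers Who Regard Rival Reports as Fixed

Theorem 1 uses beliefs in which rivals' reports are correlated with the outcome. The incentive definitions in [1], [3] hold those reports fixed. Call a mechanism *truthful against fixed reports* if its incentive condition is required only for beliefs with deterministic rival reports. For a score-based mechanism with $m=1$, this is the condition of [3], imposed at every score vector.

**Theorem 5.** *For $m=1$, Theorems 2 and 4 hold for mechanisms that are truthful against fixed reports, with $\bar R(T)$ in place of $R(T)$.*

Appendix D gives the proof. It replaces (3) by a likelihood-ratio bound that does not grow with $N$. Corollary 1 and Proposition 2 show that both rates are tight.

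## VIII. Conclusion

When workers value their actual influence, truthful reweighting can spend each verified prompt on only one of them. The optimal regret is then $\Theta(\sqrt{NT/m})$, compared with at most $2\ln N$ for honest workers. Score-based mechanisms pay a further factor $\sqrt{\ln N}$, even with no uncertainty about coverage.

Our regret guarantee for arbitrary coverage comes with truthfulness for the next slot's influence. Our long-term truthful mechanism has a regret guarantee only under even coverage. We have not shown that a single weight-update mechanism can achieve both.

## References

[1] S. Hao and L. Duan, "Truthful online preference aggregation for LLM fine-tuning in mobile crowdsourcing," arXiv:2605.24052, 2026.

[2] T. Roughgarden and O. Schrijvers, "Online prediction with selfish experts," NeurIPS, 2017.

[3] R. Freeman, D. Pennock, C. Podimata, and J. Wortman Vaughan, "No-regret and incentive-compatible online learning," ICML, 2020.

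[4] J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, and A. Krause, "Incentive-compatible forecasting competitions," *Management Science*, 2023.

[5] R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner, "Efficient competitions and online learning with strategic forecasters," EC, 2021.

[6] J. Komiyama, N. Mehta, and A. Mortazavi, "No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts," arXiv:2502.11483, 2025.

[7] J. Zimmert and T. Marinov, "Incentive-compatible bandits: Importance weighting no more," arXiv:2405.06480, 2024.

[8] H. Hu and D. Simchi-Levi, "Optimal ex-post monotone allocation in adversarial multi-armed bandits," arXiv:2612.32604, 2026.

[9] N. Lambert et al., "Self-financed wagering mechanisms for forecasting," EC, 2008.

[10] A. Gibbard, "Manipulation of schemes that mix voting with chance," *Econometrica*, 1977.

[11] Y. Zhang, S. Xu, D. Pennock, and G. Schoenebeck, "Stochastically dominant peer prediction," arXiv:2506.02259, 2025.

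[12] Y. Freund, R. Schapire, Y. Singer, and M. Warmuth, "Using and combining predictors that specialize," STOC, 1997.

[13] A. Blum and Y. Mansour, "From external to internal regret," *JMLR*, 2007.

[14] J. Kivinen and M. Warmuth, "Averaging expert predictions," EuroCOLT, 1999.

[15] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," COLT, 2009.

[16] Q. Nguyen and N. Mehta, "Near-optimal per-action regret bounds for sleeping bandits," AISTATS, 2024.

[17] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," ICML, 2014.

[18] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," NeurIPS, 2014.

[19] J. Ullman, "Tight lower bounds for locally differentially private selection," arXiv:1802.02638, 2018.

## Appendix A: Proof of Lemma 5

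Fix $J$. Let $M_t$ be the likelihood ratio of $(w^1,\dots,w^t)$ under $P_J$ against $P_0$. Under $P_0$ it is a martingale with $M_1=1$. Its next increment has conditional variance $M_t^2\chi_{J,t}^2$, where $\chi_{J,t}^2$ is the divergence of the current kernels.

Let $\tau$ be the first time that $M_t\ge2$, or $T$ if there is no such time. Then
$$
\mathbb E_0(M_\tau-1)^2\le4\,\mathbb E_0\sum_{t<T}\chi_{J,t}^2 .
$$
Whether or not the level is reached, $(1-M_T)_+\le|M_\tau-1|$. Hence $\mathrm{TV}(P_J,P_0)\le\mathbb E_0|M_\tau-1|$. By Cauchy–Schwarz,
$$
\frac1N\sum_J\mathrm{TV}(P_J,P_0)\le2\sqrt{\beta T/N}\le\frac14 .
$$
The events $\{\theta_J^t>1/2\}$ are disjoint. Therefore $\frac1N\sum_JP_J(\theta_J^t>1/2)\le\frac1N+\frac14\le\frac34$. $\square$

## Appendix B: Proof of Theorem 4

We first need a substitute for Lemma 3. Fix $i$, and write $\Theta_i^{t+1}$ as a function $\vartheta(u)$ of the differences $u=(S_i-S_k)_{k\ne i}$.

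**Lemma 6.** *Let $\nu$ be a finite signed measure with compact support in $\mathbb R^{N-1}$. If $\int\vartheta(u+\xi)\,d\nu(\xi)=0$ for all $u$, then $\nu=0$.*

*Proof.* Suppose $\nu\ne0$. By the Stone–Weierstrass theorem, some moment $\nu_n=\int\xi^nd\nu$ is nonzero. Let $d$ be the least degree of such a moment. For $\varphi\in C_c^\infty$ and $\lambda\ge1$, the hypothesis and a change of variables give
$$
0=\int\vartheta(\lambda u)\Big[\lambda^d\int\varphi(u-\xi/\lambda)\,d\nu(\xi)\Big]du .
$$
Let $\lambda\to\infty$. By Taylor's theorem, the bracket converges uniformly to $(-1)^d\sum_{|n|=d}\nu_n\partial^n\varphi/n!$, and its support stays in a fixed compact set. Almost every $u$ has a unique leader, so property 2 gives $\vartheta(\lambda u)\to\mathbf 1\{u>0\}$ almost everywhere. Thus
$$
\sum_{|n|=d}\frac{\nu_n}{n!}\int_{u>0}\partial^n\varphi(u)\,du=0 .
$$
Take $\varphi=\partial_1\cdots\partial_{N-1}\psi$, where $\psi\in C_c^\infty$ equals $u^{n'}$ near zero and $|n'|=d$. The left side becomes $(-1)^{N-1}\nu_{n'}$. So every moment of degree $d$ vanishes, a contradiction. $\square$

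Repeat the proof of Theorem 1 with the current score vector in place of the next coverage, and Lemma 6 in place of Lemma 3. This gives (3) for the law of $X^t$ modulo constant vectors. Lemma 4 then applies to this law.

Use the instances of Theorem 2 with $h=\frac1{16}\sqrt{N\ln N/(mT)}$, which satisfies $32mh^2\le1$. Given $J$, the increments are independent across slots. Since $\mathrm{KL}\le\chi^2$, the mutual information between $J$ and $X^1,\dots,X^{T-1}$, taken modulo constants, is at most
$$
\frac1N\sum_J\mathrm{KL}(P_J\|P_0)\le\frac{64mh^2T}N=\frac{\ln N}4 .
$$
By Fano's inequality, any guess of $J$ from these increments errs with probability at least $1-\frac14-\frac{\ln2}{\ln N}\ge\frac14$. Guessing the worker with the largest $\theta^t$ gives (5). As before, some instance has regret at least $hT/64$, which is the stated bound. $\square$

## Appendix C: Proof of Proposition 2

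*Truthfulness.* Fix worker $i$'s belief and any adaptive strategy. Condition on the past, his current reports and the current $I_j$. The current penalties are then independent. Those of his rivals have probabilities that depend on neither the past nor his strategy. By (7), each of his own has probability at least its truthful value $b_{ij}(1-b_{ij})$.

We can therefore couple the penalty process with the truthful one, slot by slot, so that the rivals' penalties agree and his own are never smaller. Every ratio $w_i^t/w_k^t$ is then at least as large under truthful reporting, and so is every $\theta_i^t$.

*Regret.* Let $n_k^t$ count worker $k$'s penalties in slot $t$, and put $Z_t=\sum_k\theta_k^te^{-\alpha n_k^t}$. Since $w_i^{T+1}\le1$,
$$
-\sum_t\ln Z_t\le\ln N+\alpha\sum_tn_i^t .
$$
Let $\gamma=\frac mN(1-e^{-\alpha})$, which is at most $1/2$. Then $\mathbb En_k^t=m\ell_k^t/N$ and $\mathbb Ee^{-\alpha n_k^t}\le e^{-\gamma\ell_k^t}$. Conditional on the past, Jensen's inequality and (2) give $\mathbb E[-\ln Z_t]\ge\gamma L^t$. Using $\gamma\ge\frac{m\alpha}N(1-\frac\alpha2)$ and $L^t\le1$, we obtain
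$$
R(T)\le\frac{N\ln N}{m\alpha}+\frac{\alpha T}2\le3\sqrt{NT\ln N/m}.
$$
For $m=1$ the conditional mean of $Z_t$ is $1-\gamma\bar\ell^t$, so the argument also applies with $\bar\ell^t$ in place of $L^t$. $\square$

## Appendix D: Proof of Theorem 5

Fix a slot and a history. Let $K(\cdot\mid r,y)$ be the law of the next weights, or of the score increment modulo constants.

**Step 1: an identity for every event.** First let $\Phi_y(r)$ be worker $i$'s expected next influence. For fixed $r_{-i}$, the pair $(\Phi_1,\Phi_0)$ is proper. By (4) and integration by parts, every $\varphi\in C_c^\infty((0,1)^N)$ satisfies
$$
\int\big[\Phi_1\,\partial_i(r_i\varphi)+\Phi_0\,\partial_i((1-r_i)\varphi)\big]dr=0. \tag{9}
$$
Replacing $\Phi_y$ by $K(\cdot\mid r,y)$ on the left defines a finite signed measure. It vanishes by Lemma 3 or Lemma 6. Hence (9) holds for every $i$ with $\Phi_y(r)=K(E\mid r,y)$, where $E$ is any Borel set. We use this meaning of $\Phi_y$ from now on.

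**Step 2: smoothing.** Given $\epsilon>0$, choose a smooth probability density $\psi$ with compact support in $(-\infty,-2)$ and $\|\psi'\|_1\le\epsilon$. A sufficiently wide density will do. Put $\kappa(\zeta)=\psi(\ln\zeta)/\zeta$ for $\zeta>0$, and $\kappa=0$ elsewhere. This is a smooth density supported in $(0,1/4)$, and $\|(\zeta\kappa)'\|_1\le\epsilon$.

For $u\in[\frac13,\frac23]^N$, let $\bar\Phi_y(u)=\mathbb E\,\Phi_y(u+\zeta)$, where the $\zeta_k$ are independent with density $\kappa$. These functions are smooth. Apply (9) to $\varphi(r)=\prod_k\kappa(r_k-u_k)$, writing $r_i=u_i+\zeta_i$. This gives
$$
\big|u_i\partial_i\bar\Phi_1+(1-u_i)\partial_i\bar\Phi_0\big|=\Big|\int(\Phi_1-\Phi_0)\,\partial_i(\zeta_i\varphi)\,dr\Big|\le\epsilon. \tag{10}
$$

**Step 3: a common dominating law.** Fix $A\subseteq[N]$. Let $u(v)$ equal $v$ on $A$ and $1/3$ elsewhere, and put
$$
G(v)=v\bar\Phi_1(u(v))+(1-v)\bar\Phi_0(u(v)).
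$$
By (10) and nonnegativity,
$$
G'(v)\le\bar\Phi_1-\bar\Phi_0+N\epsilon\le G(v)/v+N\epsilon .
$$
Integrating the derivative of $G(v)/v$ gives $G(2/3)\le2G(1/3)+N\epsilon$.

Now $G(1/3)=K^*(E)$ for a probability measure $K^*$ that does not depend on $A$. Hence, for all $A$, $y$ and $E$,
$$
\bar\Phi_y(u(2/3))\le3G(2/3)\le6K^*(E)+3N\epsilon. \tag{11}
$$

**Step 4: the instances.** Choose $J$ uniformly. In each slot, draw a fair outcome and independent signs $s_k\in\{\pm1\}$, with $\mathbb Es_J=h$ and all other means zero. Let $u_k\in\{1/3,2/3\}$ be the value nearer to the outcome if $s_k=1$, and the farther one otherwise. Worker $k$'s preference is $u_k+\zeta_k$. Every other worker's expected loss then exceeds that of $J$ by exactly $h/6$.

By (11), the kernel given $s$ exceeds $6K^*$ by a measure of mass at most $3N\epsilon$. Replace that excess by an equal mass of $K^*$. The new kernel has a density $g(s)\le7$ with respect to $K^*$. The law of the trajectory changes by at most $3N\epsilon T$ in total variation.

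Let $F_J$ be the resulting one-slot law, and let $F_0$ be the law for uniform signs. With $\mathbb E_s$ taken over uniform signs, Bessel's inequality gives, as in [19],
$$
\sum_J\chi^2(F_J\|F_0)=h^2\int\frac{\sum_J(\mathbb E_s[s_Jg])^2}{\mathbb E_sg}\,dK^*\le h^2\int\frac{\mathbb E_sg^2}{\mathbb E_sg}\,dK^*\le7h^2 .
$$
This is below the bound of Lemma 4 for $m=1$. With the same choices of $h$, Lemma 5 and the Fano argument of Appendix B give (5) for the modified trajectory in the respective classes.

For the original mechanism, the expected selection regret against $J$ is therefore
$$
\frac h6\sum_t\mathbb E(1-\theta_J^t)\ge\frac{hT}{12}\Big(\frac14-3N\epsilon T\Big).
$$
For small enough $\epsilon$ this exceeds $hT/64$, which proves both bounds. $\square$
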